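# A Counting Proof of Consistency for the Estimators of Dependent Tail Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dependent Tail Value-at-Risk (DTVaR) is the mean of a target loss over a rectangle bounded by quantiles of that loss and of an associated loss. Syuhada, Neswan and Josaphat (2022) introduced two nonparametric estimators of it, and their main theorem asserts that both are consistent. We prove almost sure consistency by a short counting argument whose only probabilistic tool is the strong law of large numbers. The proof covers all levels and contraction parameters, for an integrable target loss, continuous marginals and a rectangle of positive probability. It extends to losses with atoms under conditions at the four quantile levels, without which the theorem can fail. With a finite second moment, it also gives consistency of the estimators of the Dependent Conditional Tail Variance (DCTV). An example shows that the DCTV is not in general the asymptotic variance of the DTVaR estimators.

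**Keywords:** Dependent TVaR (DTVaR); Dependent Conditional Tail Variance (DCTV); nonparametric estimators; strong consistency

## 1. Introduction

Tail risk measures are commonly estimated by averaging the losses that lie beyond a sample quantile. For the Tail Value-at-Risk (TVaR), the consistency of such averages is well understood; see van Zwet (1980), Acerbi and Tasche (2002) and Brazauskas et al. (2008). Jadhav et al. (2013) treated a version with an upper cutoff. Krätschmer et al. (2014) and Delbaen (2021) proved strong laws for large classes of law-invariant risk measures of a single loss.

Several authors have averaged one loss over observations selected by the ranks of another. Gribkova and Zitikis (2019) proved strong consistency for continuous rank weights. For indicator weights, they proved weak consistency under a second moment, using van Zwet's theorem and the conditional independence of concomitants. Bielecki et al. (2020) used trimmed-mean arguments for estimators of capital allocations, and Gribkova et al. (2022) proved consistency of the empirical tail conditional allocation under minimal assumptions.

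The DTVaR of Josaphat and Syuhada (2021) selects on both losses at once. Syuhada et al. (2022) proposed a plain and a smoothed estimator of it, and stated their consistency as Theorem 1 of that paper. Theirs is the only argument for these estimators that we know of. It first argues that DTVaR is a law-invariant convex risk measure, then applies a theorem of Krätschmer et al. (2014) on risk measures over Orlicz spaces, and finally treats the smoothing weights as negligible. There are gaps in this route. The cited theorem concerns functionals of one univariate law, whereas DTVaR depends on a joint law. Moreover, DTVaR need not be convex (Example 1), and the smoothing weights need not tend to zero (Remark 1).

In this paper, we prove the theorem directly. In a sample of size $m$, the observations used by the estimators differ from those in the true rectangle in only $o(m)$ cases, and any $o(m)$ observations carry a total loss of $o(m)$. Comparing a selection by ranks with a selection by true quantiles is a classical idea for trimmed means (Stigler 1973; see also Acerbi and Tasche 2002), and our truncation step is the usual one for uniform integrability. Our contribution is to show that these two devices and a telescoping sum give the entire bivariate theorem. For continuous marginals, the proof needs no convexity, no convergence of quantiles or empirical measures, and no theory of L-statistics or concomitants.

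Section 2 fixes the setting, and Section 3 states the consistency theorem and its extension to atoms. Section 4 concerns the DCTV, and Section 5 concludes. The proofs are collected in Appendix A.

## 2. The Dependent Tail Value-at-Risk

For a loss $Z$ with distribution function $F_Z$, let $Q_t(Z)=\inf\{z:F_Z(z)\ge t\}$ for $0<t\le1$, where $\inf\emptyset=+\infty$. Fix levels $\alpha,\delta\in(0,1)$ and finite contraction parameters $a,d\ge0$, and put

$$\alpha_1=\alpha+(1-\alpha)^{1+a},\qquad \delta_1=\delta+(1-\delta)^{1+d}.$$

For a target loss $X$ and an associated loss $Y$, define

$$\mathcal R=\{(x,y):Q_\alpha(X)\le x\le Q_{\alpha_1}(X),\ Q_\delta(Y)\le y\le Q_{\delta_1}(Y)\},\qquad p=P((X,Y)\in\mathcal R).$$

Suppressing the four parameters from the notation, we have

$$\mathrm{DTVaR}(X|Y)=E[X\mid (X,Y)\in\mathcal R]=\frac{E[X\,I((X,Y)\in\mathcal R)]}{p},\tag{1}$$

where $I$ denotes an indicator.

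Definition (1) requires $p>0$. Syuhada et al. (2022) work with integrable losses, and their integral formulas for (1) use densities. We need no densities. When the marginals are continuous, (1) agrees with their copula formula wherever that formula is defined. When there are atoms, the copula is not unique, and we keep their definition (1).

The following example shows that consistency cannot be derived from convexity. It reflects the known failure of subadditivity for the Range Value-at-Risk (see Bairakdar et al. 2020).

**Example 1.** Take $\alpha=1/2$ and $a=1$, so that $\alpha_1=3/4$. Let $G$ and $G'$ be disjoint events of probability $1/4$, and let $\varepsilon$ be uniform on $(0,1/4)$ and independent of them. Let $Y$ be continuous and independent of all these. The losses $X=I(G)+\varepsilon$ and $X'=I(G')+\varepsilon$ have $Q_{3/4}=1/4$, so each has DTVaR at most $1/4$. Their average almost surely exceeds $1/2$ whenever it is at least its own $Q_{1/2}=1/4$, so its DTVaR is at least $1/2$.

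## 3. The Consistency of the DTVaR Estimators

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$. Sort the first $m$ pairs by their first coordinate, breaking any ties arbitrarily, to obtain $(X_{(k)},Y'_{(k)})$, $k=1,\dots,m$. Let $Y_{(1)}\le\dots\le Y_{(m)}$ be the order statistics of the second coordinate. Put¹

$$M=\lceil m(1-\alpha)\rceil,\qquad N=\lceil m(1-\alpha)^{1+a}\rceil,\qquad l=\lceil m\delta\rceil,\qquad l_1=\lceil m\delta_1\rceil.$$

For $q=0,\dots,N$, define

$$t_q=m\alpha+\frac{qm(1-\alpha)}{M},\qquad k(q)=\lceil t_q\rceil,\qquad h_q=k(q)-t_q,\qquad I_q=I\big(Y_{(l)}\le Y'_{(k(q))}\le Y_{(l_1)}\big),$$

$$Z_q^{(1)}=X_{(k(q))},\qquad Z_q^{(2)}=(1-h_q)X_{(k(q))}+h_qX_{(k(q)+1)}.$$

The estimators in Equations (13) and (14) of Syuhada et al. (2022) are

$$\widehat{\mathrm{DTVaR}}^{(n)}=\frac{S^{(n)}}{W},\qquad S^{(n)}=\sum_{q=0}^NZ_q^{(n)}I_q,\qquad W=\sum_{q=0}^NI_q,\qquad n=1,2.\tag{2}$$

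In their notation, $W=N+1-r$. So that (2) is always defined, we set $X_{(m+1)}=X_{(m)}$ and $0/0=0$.

The indices $k(q)$ have a simple form. Let $j=\lceil m\alpha\rceil$ and $f=m\alpha-\lfloor m\alpha\rfloor$. Then $M=m-\lfloor m\alpha\rfloor$ and $m(1-\alpha)=M-f$, so

$$t_q=\lfloor m\alpha\rfloor+q+f(1-q/M).$$

Hence $k(q)=j+q$ for $q<M$, and $k(M)=m$. Put $j_1=\min(j+N,m)$. Since $N\le M$,

$$k(0),\dots,k(N)\ \text{ lists }\ j,\dots,j_1\ \text{ once each, except that } m \text{ may appear twice}.\tag{3}$$

Note that $j/m\to\alpha$ and $j_1/m\to\alpha_1$.

**Theorem 1.** *Let $\alpha,\delta\in(0,1)$ and $a,d\in[0,\infty)$. Suppose that $E|X|<\infty$, that $p>0$, and that $F_X$ and $F_Y$ are continuous. Then, for $n=1,2$,*

$$\widehat{\mathrm{DTVaR}}^{(n)}\longrightarrow\mathrm{DTVaR}(X|Y)\quad\text{almost surely as } m\to\infty.$$

**Remark 1.** If $\alpha=1/2$ and $m$ is odd, then $h_q\ge1/2$ for every $q<M$. The smoothing weights therefore need not vanish. The two estimators have the same limit because the spacings multiplied by these weights form a telescoping sum.

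Continuity enters the proof only through four limiting proportions, so it can be relaxed.

**Theorem 2.** *Theorem 1 remains true when the continuity of $F_X$ and $F_Y$ is replaced by the following conditions:*

- *(C1) $P(X<Q_\alpha(X))=\alpha$ and $P(X\le Q_{\alpha_1}(X))=\alpha_1$;*
- *(C2) $Y$ has no atom $y$ with $P(Y\le y)=\delta$ or $P(Y<y)=\delta_1$.*

Neither condition can simply be omitted.

**Example 2.** Take $\alpha=1/4$, $\delta=1/2$ and $a=d=0$.

(a) Let $X$ equal $0$ or $1$ with equal probabilities, and let $Y$ be constant. Only (C1) fails. The value of (1) is $1/2$, but the estimators average the upper three quarters of the sample and tend to $2/3$.

(b) Let $X$ be uniform on $(0,1)$, and let $Y=I(X>1/2)$. Only (C2) fails. The events $Y_{(l)}=0$ and $Y_{(l)}=1$ both have probability tending to $1/2$. The estimators equal $5/8+o_P(1)$ on the first event and $3/4+o_P(1)$ on the second. They are therefore not consistent for any constant, however DTVaR is defined in the presence of atoms.

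## 4. The Dependent Conditional Tail Variance

### 4.1. The Consistency of the DCTV Estimators

The DCTV is defined by $\mathrm{DCTV}(X|Y)=\mathrm{Var}(X\mid(X,Y)\in\mathcal R)$. Its estimators, from Equations (17) and (18) of Syuhada et al. (2022), are

$$\widehat{\mathrm{DCTV}}^{(n)}=\frac1W\sum_{q=0}^N\big(Z_q^{(n)}\big)^2I_q-\Big(\widehat{\mathrm{DTVaR}}^{(n)}\Big)^2,\qquad n=1,2.$$

Their consistency, which is Theorem 2 of that paper, follows from the same count.

**Theorem 3.** *Under the assumptions of Theorem 1 or Theorem 2, suppose also that $E[X^2]<\infty$. Then $\widehat{\mathrm{DCTV}}^{(n)}\to\mathrm{DCTV}(X|Y)$ almost surely for $n=1,2$.*

**Remark 2.** When $a>0$, Theorems 1–3 hold without any moment assumption, as shown in Appendix A.

### 4.2. The Asymptotic Variance

Theorem 3 of Syuhada et al. (2022) further asserts that $\sqrt m\,(\widehat{\mathrm{DTVaR}}^{(n)}-\mathrm{DTVaR})$ is asymptotically normal with variance DCTV. This assertion fails even for independent uniform losses.

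**Proposition 1.** *Let $X$ and $Y$ be independent and uniform on $(0,1)$, and let $a=d=0$. Then $\mathrm{DCTV}(X|Y)=(1-\alpha)^2/12$, whereas, for $n=1,2$,*

$$\sqrt m\Big(\widehat{\mathrm{DTVaR}}^{(n)}-\mathrm{DTVaR}(X|Y)\Big)\to_d\mathcal N\Big(0,\ \frac{1-\alpha}{12(1-\delta)}+\frac{\alpha(1-\alpha)}4\Big).$$

At $\alpha=\delta=0.9$, this asymptotic variance is 127 times the DCTV.

## 5. Conclusions

For an integrable target loss, continuous marginals and a rectangle of positive probability, both DTVaR estimators are strongly consistent. The proof compares them with the ordinary sample mean over the true rectangle. The same comparison handles atoms under (C1) and (C2), and it handles the DCTV estimators under a second moment. Confidence intervals need a separate analysis, because the DCTV can greatly understate the asymptotic variance.

## Appendix A

**Proof for Theorem 1.** We work on the event of probability one on which the $Y_i$ are distinct and the strong law holds for the countably many averages used below. Let $R_i$ be the position of $(X_i,Y_i)$ in the sorted sample, and set

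$$A=\{i\le m:(X_i,Y_i)\in\mathcal R\},\qquad B=\{i\le m: j\le R_i\le j_1,\ Y_{(l)}\le Y_i\le Y_{(l_1)}\}.$$

**Step 1. The sets $A$ and $B$ differ in $o(m)$ indices.** An index can be excluded from either set for four reasons:

| Excluded from $A$ | Excluded from $B$ | Limiting proportion of each |
|---|---|---|
| $X_i<Q_\alpha(X)$ | $R_i<j$ | $\alpha$ |
| $X_i>Q_{\alpha_1}(X)$ | $R_i>j_1$ | $1-\alpha_1$ |
| $Y_i<Q_\delta(Y)$ | $Y_i<Y_{(l)}$ | $\delta$ |
| $Y_i>Q_{\delta_1}(Y)$ | $Y_i>Y_{(l_1)}$ | $1-\delta_1$ |

The proportions follow from the strong law and continuity in the first column, and from counting ranks in the second. In each row, the two sets of indices are cut from the same end of the same ordering, so one contains the other. The size of their symmetric difference is thus the difference of their sizes, which is $o(m)$. Adding over the four rows gives $|A\triangle B|=o(m)$.

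**Step 2. Any $o(m)$ observations carry a total loss of $o(m)$.** Let $D=D_m\subseteq\{1,\dots,m\}$ satisfy $|D|=o(m)$. For every positive integer $K$,

$$\frac1m\sum_{i\in D}|X_i|\le\frac{K|D|}m+\frac1m\sum_{i=1}^m|X_i|\,I(|X_i|>K)\longrightarrow E\big[|X|\,I(|X|>K)\big].$$

The limit tends to zero as $K\to\infty$, which proves the claim. Taking for $D$ first $A\triangle B$ and then a single index maximizing $|X_i|$, we obtain

$$\sum_{i\in A\triangle B}|X_i|=o(m),\qquad L:=\max_{i\le m}|X_i|=o(m).$$

**Step 3. Rounding and smoothing change the numerator by at most $3L$.** By (3), the first estimator uses exactly the observations in $B$, with at most one repetition. Smoothing adds at most one copy of each spacing, since the only repeated spacing is $X_{(m+1)}-X_{(m)}=0$. Hence

$$0\le W-|B|\le1,\qquad\Big|S^{(1)}-\sum_{i\in B}X_i\Big|\le L,\qquad 0\le S^{(2)}-S^{(1)}\le\sum_{k=j}^{j_1}\big(X_{(k+1)}-X_{(k)}\big)\le2L.\tag{A1}$$

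The three steps give $W=|A|+o(m)$ and $S^{(n)}=\sum_{i\in A}X_i+o(m)$. By the strong law, $W/m\to p>0$ and $S^{(n)}/m\to E[X\,I((X,Y)\in\mathcal R)]$. The ratio converges to (1). $\square$

**Proof for Theorem 2.** Steps 2 and 3 are unchanged, and the two sets in each row of the table are still nested. It remains to check that their proportions have equal limits. For the first two rows, this is (C1).

Write $F=F_Y$, and let $F_m$ be the empirical distribution function of $Y_1,\dots,Y_m$. For $t\in\{\delta,\delta_1\}$, put $y_t=Q_t(Y)$ and $\hat y_t=Y_{(\lceil mt\rceil)}$, so that $F_m(\hat y_t-)<t\le F_m(\hat y_t)$. For fixed $y$, the strong law shows that almost surely, for all large $m$,

$$F(y)<t\Rightarrow\hat y_t>y,\qquad F(y-)<t\Rightarrow\hat y_t\ge y,\qquad F(y)>t\Rightarrow\hat y_t\le y.\tag{A2}$$

*Third row.* If $F(y_\delta-)<\delta$, then $y_\delta$ is an atom, and (C2) gives $F(y_\delta)>\delta$. By (A2), eventually $\hat y_\delta=y_\delta$, and the two sets coincide.

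Otherwise $F(y_\delta-)=\delta$. For each $y<y_\delta$ we have $F(y)<\delta$, so eventually $F_m(y)\le F_m(\hat y_\delta-)<\delta$. Letting $y\uparrow y_\delta$ along a sequence shows that both proportions tend to $\delta$.

*Fourth row.* If $\delta_1=1$, both sets are almost surely empty, so let $\delta_1<1$. If $F(y_{\delta_1})>\delta_1$, then $y_{\delta_1}$ is an atom, and (C2) gives $F(y_{\delta_1}-)<\delta_1$. By (A2), the two sets eventually coincide.

Otherwise $F(y_{\delta_1})=\delta_1$. Put $z=\inf\{y:F(y)>\delta_1\}$. Then $F(z)=\delta_1$, since a larger value would make $z$ an atom with $F(z-)=\delta_1$. For each $y>z$, eventually $\delta_1\le F_m(\hat y_{\delta_1})\le F_m(y)$. Letting $y\downarrow z$ along a sequence shows that both proportions tend to $1-\delta_1$. $\square$

**Proof for Theorem 3.** Step 2, applied to the $X_i^2$, gives $\sum_{i\in A\triangle B}X_i^2=o(m)$ and $L^2=o(m)$. By (3) and (A1),

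$$\Big|\sum_q\big(Z_q^{(1)}\big)^2I_q-\sum_{i\in B}X_i^2\Big|\le L^2,\qquad\sum_q\Big|\big(Z_q^{(2)}\big)^2-\big(Z_q^{(1)}\big)^2\Big|I_q\le2L\big(S^{(2)}-S^{(1)}\big)\le4L^2.$$

Both sums of squares therefore equal $\sum_{i\in A}X_i^2+o(m)$. After division by $W$, they converge almost surely to $E[X^2\mid(X,Y)\in\mathcal R]$. Subtracting the squared DTVaR estimator completes the proof. $\square$

**Proof for Remark 2.** If $a>0$, then $\alpha_1<1$. Choose $b>0$ with $F_X(-b)<\alpha$ and $F_X(b)>\alpha_1$. Every $X_i$ with $i\in A$ lies in $[-b,b]$. By the strong law, so do $X_{(j)},\dots,X_{(j_1+1)}$ for all large $m$. Step 1 then shows that the sums of $|X_i|$ and $X_i^2$ over $A\triangle B$ are $o(m)$, and all later bounds hold with $b$ in place of $L$. The variables $X\,I((X,Y)\in\mathcal R)$ and $X^2I((X,Y)\in\mathcal R)$ are bounded, so the strong law applies to them. $\square$

**Proof for Proposition 1.** Given $(X,Y)\in\mathcal R$, the loss $X$ is uniform on $[\alpha,1]$. Thus the DTVaR is $(1+\alpha)/2$, the DCTV is $(1-\alpha)^2/12$, and $p=(1-\alpha)(1-\delta)$.

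Let $\xi=X_{(j)}$ and $B'=\{i\le m:X_i>\xi,\ Y_i\ge Y_{(l)}\}$, and let $\bar X$ be the mean of the $X_i$ over $B'$. The sets $B$ and $B'$ differ in at most one index. Hence, almost surely, $|B'|/m\to p$, and by (A1) both estimators equal $\bar X+O(1/m)$.

Condition on $\xi$, on the set $\{i\le m:X_i>\xi\}$ and on $Y_1,\dots,Y_m$. Then $B'$ is fixed, and the $X_i$ with $i\in B'$ are independent and uniform on $(\xi,1)$. Consequently,

$$T_m=\frac{\sqrt{12|B'|}}{1-\xi}\Big(\bar X-\frac{1+\xi}2\Big)$$

is conditionally a standardized sum of $|B'|$ independent uniform variables, and its conditional law tends to $\mathcal N(0,1)$. The central limit theorem for a uniform sample quantile states that $\sqrt m(\xi-\alpha)\to_d\mathcal N(0,\alpha(1-\alpha))$ (van der Vaart 1998, Corollary 21.5). Since $\xi$ is among the conditioning variables, the two limits hold jointly and are independent. The result now follows from Slutsky's lemma and the identity

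$$\sqrt m\Big(\bar X-\frac{1+\alpha}2\Big)=(1-\xi)\sqrt{\frac m{12|B'|}}\;T_m+\frac12\sqrt m\,(\xi-\alpha).\qquad\square$$

## Note

¹ We use the usual ceiling function. The wording in Syuhada et al. (2022) also allows the reading $\lfloor x\rfloor+1$ in $M$, $N$ and $k(q)$. With indices above $m$ read as $m$, this adds or removes a bounded number of entries in (3) and keeps $0\le h_q\le1$. The errors in Step 3 remain $O(1)$ for the denominator and $O(L)$ for the numerator, so the conclusions are the same.
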